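# Capacity and silent synapses of a neuron with non-linear dendrites: a short variational proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lauditi et al. computed the storage capacity of a neuron with non-linear dendritic branches and non-negative weights, under the replica symmetric (RS) ansatz. Their result consists of seven coupled equations for the capacity, and a weight distribution made of silent synapses and a truncated Gaussian. We give a short proof under the same ansatz, for general non-linearity, margin and coding levels. The capacity is the supremum of one explicit ratio, and the seven equations describe the critical points of that ratio. A single completed square identifies the numerator, gives its derivative, and forces the weights to converge to a rectified Gaussian.

---

How many associations can a neuron store, and what do its synapses look like when it is full? For a neuron that sums its inputs linearly, Gardner's method [1] answers both questions. Fixing the signs of the weights halves the capacity [2], and at capacity at least half of the synapses are silent [3].

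Pyramidal cells, however, apply a non-linearity within each dendritic branch [4], which makes them closer to tree committee machines. With weights of either sign and fixed norm, a wide tree reduces to an effective perceptron [5], whose capacity can be read from the Hermite expansion of the non-linearity [6]. Such trees have also been studied by Gaussian comparison [7] and with full replica symmetry breaking [8].

Lauditi et al. [9] treated non-negative weights of free norm. Their main analytical result, which is not stated as a numbered theorem, is the RS solution of this model: its entropy for many branches, its capacity, and its weight distribution at capacity. They derive six saddle point equations, postulate how three conjugate parameters diverge, and expand the equations, in one case beyond leading order. The weight distribution takes a further replica computation and a singular limit.

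Here we bound the entropy itself from above and below, which makes those steps unnecessary. The closest precedent is the work of Zhong et al. [10]. They found by replicas that prescribing the weight distribution of a perceptron multiplies its capacity by a squared optimal correlation with a Gaussian. The same quantity, optimized at fixed mean and norm, organizes our proof. As in [9], the RS ansatz is a hypothesis. We prove everything that follows it, and we do not claim that the RS capacity is the exact satisfiability threshold.

## I. Single neuron model

The neuron has $N$ weights $W_{li}\ge0$, divided equally among $K$ branches. Its dendritic and somatic inputs are

$$
\lambda_l=\sqrt{\tfrac KN}\sum_{i=1}^{N/K}W_{li}\xi_{li}-\sqrt{\tfrac NK}\,\theta_d,
\qquad
X=\frac1{\sqrt K}\sum_{l=1}^K\big[g(\lambda_l)-\theta_s\big],
$$

with $\theta_d>0$.

### Learning task

There are $\alpha N$ patterns with independent Bernoulli($f_{\rm in}$) entries. Their labels $\sigma=\pm1$ are independent, with $\mathbb P(\sigma=1)=f_{\rm out}$. Both coding levels lie in $(0,1)$. A pattern is stored if $\sigma X>\kappa$, where $\kappa\ge0$. We put

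$$w=\theta_d/f_{\rm in},\qquad v=f_{\rm in}(1-f_{\rm in}).$$

The letters $z,t_l,y_l$ denote independent standard Gaussians, with density $G$ and upper tail $H$. We write $I_k(B)=\mathbb E(z-B)_+^k$, so that

$$I_1=G-BH,\qquad I_2=(1+B^2)H-BG.$$

### Dendritic non-linearity and thresholds

We assume that $g$ is locally Lipschitz and that $g'$ grows at most polynomially. The dendritic threshold fixes the mean weight at $w$ to leading order. If the mean squared weight is $Q$, the dendritic input is described by $\lambda=m+\sqrt{vQ}\,z$. The somatic threshold fixes $m$ through

$$\mathbb E\,g(\lambda)=\theta_s. \tag{1}$$

We let $Q$ range over an open subset of $(w^2,\infty)$ on which (1) has a smooth solution $m(Q)$ with $\mathbb E g'(\lambda)\neq0$. Along this solution define the smooth positive functions

$$\Gamma_0(Q)=\operatorname{Var}g(\lambda),\qquad \Gamma_1(Q)=v\,\mathbb E\,g'(\lambda)^2 .$$

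In the *monotone case*, $g$ is non-decreasing and Lipschitz, with $\inf g<\theta_s<\sup g$. Then $m(Q)$ exists and is unique for all $Q>0$, and we let $Q$ range over all of $(w^2,\infty)$. This case includes the linear, ReLU, saturating ReLU and Polsky functions of [9].

## II. Storage capacity

### Analytical methods

The RS ansatz gives all branches the same order parameters, and all pairs of solutions the same overlap $q=Q-\delta$, with $0<\delta\le Q$. Take

$$\lambda_l=m+\epsilon_K+\sqrt{vq}\,t_l+\sqrt{v\delta}\,y_l,\qquad \epsilon_K=\frac{\Delta}{\sqrt K\,\mathbb E g'(\lambda)},$$

where $\Delta\in\mathbb R$ is the limiting mean somatic input. Let $p_K=\mathbb P_y(\sigma X>\kappa)$. The RS expression for the log-volume of solutions per synapse is

$$\phi_K=L(a,b,r)-\tfrac12\delta r^2+\alpha\,\mathbb E\ln p_K, \tag{2}$$

$$L=\tfrac12aQ-bw+\mathbb E\ln Z(z),\qquad Z(z)=\int_0^\infty e^{-aW^2/2+(b+rz)W}\,dW .$$

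A typical weight is obtained by drawing $z$, and then drawing $W\ge0$ with density

$$Z(z)^{-1}e^{-aW^2/2+(b+rz)W}. \tag{3}$$

Appendix A.1 explains how the ansatz produces these expressions. They are those of [9], with $a=\hat q-2\hat Q$, $b=\hat M$, $r^2=\hat q$ and $m=f_{\rm in}\overline M$.

Ref. [9] writes a maximum over all parameters, but uses only stationarity. The relevant point is a saddle, which we select in the usual order:

$$\Phi(\alpha;Q,\Delta)=\inf_{0<\delta\le Q}\ \sup_{r\ge0}\ \inf_{a>0,\,b}\ \lim_{K\to\infty}\phi_K .$$

The RS entropy is $\sup_{Q,\Delta}\Phi$. (Maximizing over the norm after minimizing over the overlap is known to be exact in a related convex model [11].) The RS capacity $\alpha_c$ is the supremum of the loads at which this entropy exceeds $-\infty$.

### Critical capacity

The capacity depends on one quantity for the synapses and one for the patterns:

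$$s(Q)=\max\{\mathbb E\,zW:\ W\ge0,\ \mathbb EW=w,\ \mathbb EW^2=Q\},$$

$$V(Q,\Delta)=\mathbb E\big(\kappa-\sigma\Delta+\sqrt{\Gamma_0}\,z\big)_+^2 .$$

The maximum runs over random variables $W$ jointly distributed with $z$.

**Theorem 1.**

(i) *Let $D_0=\operatorname{Var}_t\,\mathbb E_y\,g(m+\sqrt{vq}\,t+\sqrt{v\delta}\,y)$ and $D_1=\Gamma_0-D_0$. Then*

$$\lim_{K\to\infty}\mathbb E\ln p_K=\mathcal G_E:=\mathbb E\ln H\!\left(\frac{\kappa-\sigma\Delta+\sqrt{D_0}\,z}{\sqrt{D_1}}\right). \tag{4}$$

(ii) *$\Phi(\alpha;Q,\Delta)$ is finite for $\alpha<\alpha_\star(Q,\Delta)$ and equals $-\infty$ otherwise, where*

$$\alpha_\star(Q,\Delta)=\frac{s(Q)^2\,\Gamma_1(Q)}{V(Q,\Delta)}. \tag{5}$$

*Hence $\alpha_c=\sup\alpha_\star$. In the monotone case the supremum is attained at a critical point.*

(iii) *Put $\tau_\sigma=(\sigma\Delta-\kappa)/\sqrt{\Gamma_0}$. A pair $(Q,\Delta)$ is a critical point of $\alpha_\star$, with value $\alpha$, if and only if there are $A,C>0$ and $B\in\mathbb R$ such that*

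$$w=\frac{\sqrt C}{A}I_1(B),\qquad Q=\frac C{A^2}I_2(B),\qquad A=H(B), \tag{6a}$$

$$C\,\Gamma_1=\alpha\,\Gamma_0\,\mathbb E I_2(\tau_\sigma), \tag{6b}$$

$$\mathbb E\,\sigma I_1(\tau_\sigma)=0,\qquad A\,\Gamma_1+C\,\Gamma_1'=\alpha\,\Gamma_0'\,\mathbb EH(\tau_\sigma). \tag{6c}$$

Equation (4) is the effective perceptron of [9]. Equations (1) and (6) are the seven capacity equations of that paper.

The ratio also explains the dependence on the non-linearity. Take the monotone case with $\kappa=0$. Maximizing (5) over $\Delta$ gives

$$\alpha_c=\alpha_c^{\rm perc}\,\max_Q\ \frac{2s^2}{Q}\,\bar k(Q),\qquad \bar k=\frac{Q\Gamma_1}{\Gamma_0}, \tag{7}$$

where $1/\alpha_c^{\rm perc}=2\min_\tau\mathbb E(z-\sigma\tau)_+^2$.

Since $\mathbb EzW\le\mathbb Ez_+W\le\sqrt{Q/2}$, the factor $2s^2/Q$ is at most 1. It equals 1 at $Q=\pi w^2$, where $W$ can be proportional to $z_+$. The factor $\bar k$ is the mean Hermite degree of $g$ (Appendix A.4), which exceeds 1 unless $g$ is affine, as observed in [6]. Thus linear dendrites give $\alpha_c^{\rm perc}$, and every non-affine $g$ gives strictly more.

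## III. Distribution of synaptic weights and sparsity

For each $Q$, let $W_\star>0$ and $B$ be the unique solution of

$$w=W_\star I_1(B),\qquad Q=W_\star^2I_2(B). \tag{8}$$

In the notation of (6a), $W_\star=\sqrt C/A$.

**Theorem 2.** *Let $(\alpha_j,Q_j,\Delta_j)\to(\alpha_\star(Q,\Delta),Q,\Delta)$, with $\Phi(\alpha_j;Q_j,\Delta_j)$ finite. At the optimizers defining $\Phi$, we have $\delta_j\to0$, and the weight distribution (3) converges in quadratic Wasserstein distance to*

$$P(dW)=H(-B)\,\delta_0(dW)+\frac{e^{-(W+BW_\star)^2/2W_\star^2}}{\sqrt{2\pi}\,W_\star}\,\mathbf 1_{W>0}\,dW. \tag{9}$$

*In the monotone case, every sequence with $\alpha_j\uparrow\alpha_c$ and finite $\Phi$ has a subsequence of this kind, whose limit maximizes $\alpha_\star$.*

Here $\delta_0$ is the unit mass at zero. Equation (9) is the distribution found in [9], and it is the law of $W_\star(z-B)_+$.

### When the non-linearity increases sparsity

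Lemma 1 below gives $(\ln(s^2/Q))'=-Bw/(sQ)$. At a maximizer of (7), therefore,

$$B=\frac{sQ}{w}\,\frac{\bar k'(Q)}{\bar k(Q)} .$$

At zero margin, the silent fraction $H(-B)$ exceeds one half exactly when $\bar k'(Q)>0$. In that situation a larger norm makes the dendrites more non-linear, and at fixed mean weight a larger norm means fewer active synapses.

## IV. Conclusions and future directions

The RS capacity of the dendritic neuron is the supremum of the ratio (5). The capacity equations are its first-order conditions, and the weight distribution is the optimizer of $s(Q)$. The non-linearity affects that distribution only by selecting $Q$.

Replica symmetry is expected to break before capacity [6,8,9], and the equivalence of the branches is also part of the ansatz. The present argument does not address the true threshold without these assumptions.

## Appendix A: Analytical results

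The letter $c$ denotes positive constants that may change from line to line. In A.3–A.6 they are independent of $r$ and $\delta$, and locally uniform in $(\alpha,Q,\Delta)$.

### 1. The replica symmetric ansatz

This subsection recalls Gardner's prescription [1], the non-rigorous hypothesis shared with [9]. Consider $n$ weight vectors with mean square $Q$ and mutual overlap $q$ on each branch. Their dendritic inputs are asymptotically Gaussian, with a common part $\sqrt{vq}\,t_l$ and independent parts of variance $v\delta$. All $n$ therefore store a given pattern with probability $\mathbb E\,p_K^n$.

The averages over synapses of $\sum_jW^j$, $\sum_j(W^j)^2$ and $(\sum_jW^j)^2$ are $nw$, $nQ$ and $n\delta+n^2q$. Give them multipliers $b$, $-a/2$ and $r^2/2$, and use $e^{r^2x^2/2}=\mathbb Ee^{rzx}$. These configurations contribute the exponent

$$n\big(\tfrac12aQ-bw\big)-\tfrac12r^2(n\delta+n^2q)+\ln\mathbb EZ^n+\alpha\ln\mathbb Ep_K^n$$

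per synapse to the $n$-th moment of the volume. The ansatz keeps only this contribution and differentiates at $n=0$, which gives (2). The marginal of one replica at $n=0$ is (3).

### 2. Large $K$ limit

*Proof of Theorem 1(i).* Fix $\sigma$ and put $g_l=g(\lambda_l-\epsilon_K)$. Write $X=T+Y+R$, where

$$T=\sum_l\frac{\mathbb E_yg_l-\theta_s}{\sqrt K},\qquad Y=\sum_l\frac{g_l-\mathbb E_yg_l}{\sqrt K},\qquad R=\sum_l\frac{g(\lambda_l)-g_l}{\sqrt K}.$$

The mean of $R$ tends to $\Delta$ and its variance tends to 0. By the central limit theorem, $T$ converges in law to $\mathcal N(0,D_0)$.

For almost every sequence $(t_l)$, the conditional law of $Y$ tends to $\mathcal N(0,D_1)$. Indeed, the strong law of large numbers, applied to the conditional second moments and their tails, gives the limiting variance and Lindeberg's condition. Also $D_1>0$, because $g$ is not constant. Hence $p_K$ converges in law to the variable $H(\cdots)\in(0,1)$ in (4).

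It remains to prove that $\ln p_K$ is uniformly integrable. With $\rho=\sqrt{q/\delta}$, we have $p_K(t)=\mathbb P_y(\rho t+y\in\mathcal A)$ for a set $\mathcal A\subset\mathbb R^K$. For large $K$, neither $\mathcal A$ nor its complement is null, by the convergence just proved.

Let $\mu=\mathbb E_y[y\mid\rho t+y\in\mathcal A]$. Then $\nabla\ln p_K=\rho\mu$, and Jensen's inequality gives

$$e^{|\mu|^2}\le\mathbb E_y[e^{\mu\cdot y}\mid\rho t+y\in\mathcal A]\le e^{|\mu|^2/2}/p_K .$$

So $f_K=\sqrt{-2\ln p_K}$ is $\rho$-Lipschitz, which is the Euclidean case of Hamilton's gradient estimate [12]. Gaussian concentration [13] states that a $\rho$-Lipschitz function differs from its median by more than $x$ with probability at most $2e^{-x^2/2\rho^2}$. The medians of $f_K$ are bounded, since $f_K$ converges in law. Thus $f_K^2$ is uniformly integrable. ∎

Only the derivative of $\mathbb Eg(\lambda)$ in $m$ was used, so this proof also covers the step function.

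### 3. Entropic term

**Lemma 1.** *For $w>0$ and $Q>w^2$, equations (8) have a unique solution, which is smooth in $(w,Q)$. The variable $U=W_\star(z-B)_+$ attains $s$, and*

$$s=W_\star H(B)=Bw+Q/W_\star,\qquad \partial_Qs=1/(2W_\star).$$

*Every $W\ge0$ with mean $w$ and finite variance satisfies*

$$\mathbb E(W-U)^2\le2W_\star\,(s-\mathbb EzW)+\mathbb EW^2-Q. \tag{10}$$

*Proof.* The ratio $I_2/I_1^2$ has derivative $2(HI_2-I_1^2)/I_1^3$, which is positive by Cauchy–Schwarz. The ratio tends to 1 as $B\to-\infty$. It is at least $1/H(B)$, so it diverges as $B\to\infty$. Thus $Q/w^2$ determines $B$ smoothly, and $w$ then determines $W_\star$.

For $W\ge0$, complete the square:

$$2W_\star(z-B)W\le2UW=U^2+W^2-(W-U)^2. \tag{11}$$

Equality holds at $W=U$, so $\mathbb EzU=Bw+Q/W_\star$. Gaussian integration by parts also gives $\mathbb EzU=W_\star H(B)$.

Averaging (11) proves (10) with $\mathbb EzU$ in place of $s$. Taking $\mathbb EW^2=Q$ then shows that $s=\mathbb EzU$. Finally, (10) gives $s(Q')\le s(Q)+(Q'-Q)/(2W_\star)$ for $Q'$ on both sides of $Q$, which identifies the derivative. ∎

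Put

$$F(r)=\inf_{a>0,\,b}L(a,b,r),\qquad S(\delta)=\sup_{r\ge0}\big[F(r)-\tfrac12\delta r^2\big].$$

**Lemma 2.** *For $r\ge0$ and $0<\delta\le Q$,*

$$-\ln(1+r)-c\le F(r)-rs\le-\tfrac12\ln(1+r)+c, \tag{12}$$

$$\ln\delta-c\le S(\delta)-\frac{s^2}{2\delta}\le\tfrac12\ln\delta+c. \tag{13}$$

*The supremum defining $S$ is attained. So is the infimum defining $F$ when $r>0$.*

*Proof.* For the upper bound in (12), choose $a=1+r/W_\star$ and $b=-rB$. By (11), the exponent in $Z$ is at most

$$\frac{rU^2}{2W_\star}-\frac{r(W-U)^2}{2W_\star}-\frac{W^2}2 .$$

Hence $Z\le e^{rU^2/2W_\star}\sqrt{2\pi/a}$, and $L\le rs+Q/2+\frac12\ln(2\pi/a)$.

For the lower bound, let $W\ge0$ have conditional differential entropy $h(W|z)$. Jensen's inequality gives the Gibbs bound

$$L\ge\tfrac12a\,(Q-\mathbb EW^2)-b\,(w-\mathbb EW)+r\,\mathbb EzW+h(W|z), \tag{14}$$

with equality for the density (3). Take $\eta=\eta_0/(1+r)$, with $\eta_0$ small and fixed. Let $W$ be the optimizer of Lemma 1 for the moments $(w-\eta,\,Q-2\eta w)$, plus an independent exponential variable of mean $\eta$. Then $W$ has moments $(w,Q)$ and $h(W|z)=1+\ln\eta$. Smoothness of $s$ gives $\mathbb EzW\ge s-c\eta$. Substituting in (14) proves (12).

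For (13), write

$$rs-\tfrac12\delta r^2=\frac{s^2}{2\delta}-\frac\delta2\Big(r-\frac s\delta\Big)^2 .$$

The choice $r=s/\delta$ gives the lower bound. If $r\ge s/(2\delta)$, the logarithm in (12) gives the upper bound. Otherwise the last term is at most $-s^2/(8\delta)\le\frac12\ln\delta+c$.

The supremum is attained because $F$ is upper semicontinuous and $F(r)\le rs+c$. Now fix $r>0$. The same trial variables, built for the moments $(w\pm\varepsilon,Q-\varepsilon)$, show through (14) that $L\to\infty$ as $a+|b|\to\infty$. Also $L\to\infty$ as $a\downarrow0$ with $b$ bounded, since $b+rz>0$ with positive probability. So the infimum is attained. ∎

### 4. Energetic term

**Lemma 3.** *We have $\Gamma_0/Q\le D_1/\delta\le\Gamma_1$, and $D_1/\delta\to\Gamma_1$ as $\delta\to0$. Moreover,*

$$-\frac V{2D_1}-\frac c{\sqrt\delta}\le\mathcal G_E\le-\frac V{2D_1}+\frac12 .$$

*Proof.* Following [6], expand $g(m+\sqrt{vQ}\,z)$ in orthonormal Hermite polynomials, with coefficients $\gamma_k$. Parseval's identity and Mehler's formula give

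$$\Gamma_0=\sum_{k\ge1}\gamma_k^2,\qquad Q\Gamma_1=\sum_{k\ge1}k\gamma_k^2,\qquad D_1=\sum_{k\ge1}\gamma_k^2\big[1-(1-\delta/Q)^k\big].$$

The claims about $D_1$ follow term by term.

Let $V_D=\mathbb E(\kappa-\sigma\Delta+\sqrt D\,z)_+^2$. Integration by parts gives

$$\partial_DV_D=\mathbb P(\kappa-\sigma\Delta+\sqrt D\,z>0), \tag{15}$$

so $V-D_1\le V_{D_0}\le V$. The elementary bounds $G(x_++1)\le H(x)\le e^{-x_+^2/2}$ imply

$$-\tfrac12x_+^2-x_+-2\le\ln H(x)\le-\tfrac12x_+^2 .$$

Inserting this in (4) completes the proof. ∎

### 5. Critical capacity

*Proof of Theorem 1(ii).* We have $\Phi=\inf_\delta\psi(\delta)$, where $\psi=S+\alpha\mathcal G_E$. This function is continuous on $(0,Q]$, since $S$ is finite and convex on $(0,\infty)$. Lemmas 2 and 3 give

$$\frac{s^2}{2\delta}-\frac{\alpha V}{2D_1}-\frac c{\sqrt\delta}\ \le\ \psi(\delta)\ \le\ \frac{s^2-\alpha V/\Gamma_1}{2\delta}+\frac12\ln\delta+c. \tag{16}$$

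Let $\delta\to0$. If $\alpha\ge\alpha_\star$, the right side tends to $-\infty$. If $\alpha<\alpha_\star$, the left side tends to $+\infty$, so $\psi$ attains a finite minimum.

In the monotone case, we show that $\{\alpha_\star\ge\varepsilon\}$ is a compact subset of $(w^2,\infty)\times\mathbb R$ for every $\varepsilon>0$. Restricting the average in $V$ to $\sigma\Delta\le0$ and $z>0$ gives

$$V\ge\tfrac12\min(f_{\rm out},1-f_{\rm out})\,(\Gamma_0+\Delta^2).$$

Together with $s^2\le Q-w^2$, this handles $Q\downarrow w^2$, and also $|\Delta|\to\infty$ at bounded $Q$.

For large $Q$, let $\ell$ be the Lipschitz constant of $g$. Hölder's inequality and integration by parts give, respectively,

$$s\le\|z\|_8\,w^{3/4}Q^{1/8},\qquad \Gamma_1\le v\ell\,\mathbb Eg'(\lambda)\le\ell\sqrt{v\Gamma_0/Q}. \tag{17}$$

Outside a bounded interval, $|g-\theta_s|$ is bounded away from zero. The probability that $\lambda$ lies in this interval vanishes as $Q\to\infty$, so $\Gamma_0$ stays bounded away from zero. Hence $\alpha_\star=O(w^{3/2}Q^{-1/4})$, uniformly in $\Delta$. Compactness follows, and $\alpha_\star$ has an interior maximum. ∎

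*Proof of Theorem 1(iii).* By Lemma 1, equations (6a) say exactly that $B$ is given by (8), that $C=s^2$, and that $A=(s^2)'$. Since $V=\Gamma_0\,\mathbb EI_2(\tau_\sigma)$, equation (6b) says that $s^2\Gamma_1-\alpha V=0$.

Given this, $\alpha_\star$ is critical exactly when both partial derivatives of $s^2\Gamma_1-\alpha V$ vanish at fixed $\alpha$. Direct differentiation and (15) give

$$\partial_\Delta V=-2\sqrt{\Gamma_0}\;\mathbb E\,\sigma I_1(\tau_\sigma),\qquad \partial_QV=\Gamma_0'\;\mathbb EH(\tau_\sigma).$$

The two conditions are therefore (6c). ∎

### 6. Distribution of synaptic weights

*Proof of Theorem 2.* For each fixed $\delta<Q$, the upper bound in (16) gives $\limsup_j\psi_j(\delta)\le\frac12\ln\delta+c$. Thus $\min\psi_j\to-\infty$. The lower bound is uniform for $\delta$ away from zero, so $\delta_j\to0$. By (12) and (13), $r_js_j+c\ge S_j(\delta_j)\to\infty$, and hence $r_j\to\infty$.

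Stationarity in $(a,b)$ says that the weight $W_j$ drawn from (3) has moments $(w,Q_j)$. The equality case of (14), with the Gaussian bound on entropy, gives

$$F_j(r_j)\le r_j\,\mathbb EzW_j+\tfrac12\ln(2\pi eQ_j).$$

Combining this with (10) and the lower bound in (12), we obtain

$$\mathbb E(W_j-U_j)^2\le2W_{\star,j}\,\frac{\ln(1+r_j)+c}{r_j}\longrightarrow0 .$$

By Lemma 1, $U_j\to U$ in $L^2$, and $U$ has the law (9).

The last assertion follows from $\alpha_j<\alpha_\star(Q_j,\Delta_j)\le\alpha_c$ and the compactness proved in A.5. ∎

### 7. Limits of small and large dendritic threshold

These consequences of (7) are not needed for the theorems. Take the monotone case with $\kappa=0$.

*Small threshold.* Suppose $g$ is $C^1$ with positive slope near the point where it equals $\theta_s$. Dominated convergence gives $\bar k\to1$ as $Q\to0$. By (17), the range $Q\ge\varepsilon$ contributes only $O(w^{3/2})$ to (7). Hence $\alpha_c\to\alpha_c^{\rm perc}$ as $\theta_d\to0$.

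*Large threshold.* Take $f_{\rm in}=f_{\rm out}=\theta_s=1/2$. As $\theta_d\to\infty$, every allowed $Q>w^2$ is large.

For the saturating ReLU, $m=1/2$, $\Gamma_0\to1/4$ and $\Gamma_1\sim(8\pi Q)^{-1/2}$. Equations (7) and (8) give

$$\frac{\alpha_c}{\theta_d}\longrightarrow\frac8{\sqrt{2\pi}}\,\sup_B\frac{H(B)^2}{I_1(B)\sqrt{I_2(B)}} .$$

Numerically this is $3.518$, reached near $B=0.92$. It agrees with the slope $3.518$ that [9] obtained from a fit.

For the ReLU, put $u=-m/\sqrt{vQ}$. Equation (1) reads $\sqrt{vQ}\,I_1(u)=\theta_s$, so

$$\bar k=\frac{H(u)}{I_2(u)-I_1(u)^2}\sim\frac{u^2}2\sim\frac12\ln Q=\ln w+\frac12\ln\frac Q{w^2}.$$

By (17), $(s^2/Q)\ln(Q/w^2)$ is bounded. Hence $\alpha_c\sim\ln\theta_d$, to be compared with the finite-range fit $0.9602\ln\theta_d$ in [9].
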